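# Sparsity-aware sphere decoding with semidefinite bounds: A sharp complexity threshold on Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sphere decoders solve sparse integer least-squares problems exactly, and lower bounds on the objective shorten their search. We study when the search can be of polynomial size. The unknown vector is binary or ternary, of length $m$, with a known number $l\sim pm$ of nonzero entries. It is observed through $n\sim\alpha m$ Gaussian measurements at a per-symbol SNR $\rho$ above a sufficiently large constant. Let $\alpha^*(p)=\frac12+\sqrt{p(1-p)}$ for $p\le\frac12$, and $\alpha^*(p)=1$ otherwise.

If $\alpha>\alpha^*(p)$, a sphere decoder with a semidefinite bound expands only $m$ nodes, with high probability, once $\rho\ge C\log m$. If also $n\ge m$, each fixed moment of its complexity is polynomial at an SNR of this order. If $\alpha<\alpha^*(p)$ and $\rho=o(m)$, every tree search with convex or basic semidefinite bounds has $\exp(\Omega(m/\rho))$ leaves with high probability, however it branches. Under a planted sparse vector hypothesis, for which we prove low-degree evidence, no exact decoder of any kind is polynomial there for $\rho\le m^{1-\eta}$, with $\eta>0$ fixed.

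On square channels, logarithmic SNR therefore suffices when $p<\frac12$. We show that it does not suffice, in the same two senses, when $p>\frac12$ or when the sparsity constraint is dropped.

## I. Introduction

Let $\mathcal D$ be $\{0,1\}$ or $\{-1,0,1\}$. For $H\in\mathbb R^{n\times m}$ and $y\in\mathbb R^n$, the sparse integer least-squares problem asks for a vector attaining

$$
f^*=\min_{x\in\mathcal X}f(x),\qquad f(x)=\|y-Hx\|^2,\qquad \mathcal X=\{x\in\mathcal D^m:\|x\|_0\le l\}. \tag{1}
$$

It describes maximum-likelihood detection with intermittently active users and the location of taps in a sparse channel. We call a decoder *exact* if, on every input, any answer it returns solves (1).

Barik and Vikalo [1] built the constraint $\|x\|_0\le l$ into the sphere decoder, studied the mean and variance of its complexity, and observed large savings on square channels. They also proposed pruning with a real-valued relaxation of the part of (1) that is still undecided. They left open the higher moments of the complexity and the use of other relaxations. Behind these questions is a more basic one: can sparsity turn an intractable exact search into a polynomial one?

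For Gaussian channels with $l$ proportional to $m$ and $l\le m/2$, we find that the answer is governed by the curve

$$
\sqrt{2n}=\sqrt l+\sqrt{m-l}. \tag{2}
$$

Whenever the SNR satisfies $\log m\ll\rho\ll m/\log m$, the smallest search tree with semidefinite bounds has linear size above this curve and superpolynomial size below it. A square channel lies above the curve when $l/m$ stays below $\frac12$.

Table I gives the corresponding exponents at fixed high SNR. The function $\delta(p)<\alpha^*(p)$, defined in (9), is a compressed sensing recovery bound. As $p\to0$ it tends to $0$, whereas $\alpha^*(p)$ tends to $\frac12$.

**Table I.** High-probability bounds on $m^{-1}\log(\text{least number of leaves})$, over all branching rules, for fixed large $\rho$ and $m\to\infty$.

| Pruning bound | Regime | Lower | Upper |
|---|---|---|---|
| Real-valued | any $\alpha$ | $c\rho^{-1}\log\rho$ | $C\rho^{-1}\log\rho$ if $\alpha>\delta$ |
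| Semidefinite | $\alpha>\alpha^*$ | $e^{-\rho/8}$ | $e^{-c\rho}$ |
| Semidefinite | $\alpha<\alpha^*$ | $c\rho^{-1}$ | $C\rho^{-1}\log\rho$ if $\alpha>\delta$ |
| Semidefinite | $n=m$, with $p>\frac12$ or no sparsity constraint | $c\rho^{-2}$ | |

The first row covers the relaxation proposed in [1], even if it is solved exactly at no cost.

The expected complexity of the classical decoder was computed in [2], and shown in [3] to be exponential at fixed SNR. Semidefinite pruning was introduced in [4]. For dense binary signals, a known condition [5] makes the semidefinite relaxation exact when $\lambda_{\min}(H^TH)$ dominates the matched-filter noise. This gives exactness at logarithmic SNR for $\alpha>1$, but not for $n\le m$. Our upper bound extends that argument by drawing the missing curvature from the sparsity constraint. Del Pia and Zhou [6] give other sufficient conditions for a semidefinite relaxation of the ternary problem to be exact. Polynomial-time detection of dense signals at the maximum-likelihood threshold [7] concerns a different task, since a detector may err on some inputs.

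Lower bounds for general branching are known for several integer linear programs [8]–[10], and our use of covers is related to the hiding sets of [11]. Our converse builds on the spectral planting of Bandeira, Kunisky and Wein [12], [13]; see also [14]. To reach the curve (2), we plant a subspace in the null space of $H$ with prescribed angles to the support of the signal. To our knowledge, this threshold for exact decoding is new.

Section II describes the model and the algorithms. Section III bounds the complexity of the semidefinite decoder. Section IV proves the lower bounds for tree searches, and Section V treats arbitrary exact decoders. Section VI concludes.

## II. Model and Algorithms

### A. System model

The entries of $H$ are independent $\mathcal N(0,1)$ variables, and

$$
y=Hx^0+\nu,\qquad \nu\sim\mathcal N(0,\sigma^2I),\qquad \rho=n/\sigma^2 .
$$

The vector $x^0\in\mathcal X$ has exactly $l$ nonzero entries, on a set $S$. After changing the signs of columns, we may take $x^0=\mathbf 1_S$. We let $m\to\infty$ with $n/m\to\alpha\in(0,\infty)$ and $l/m\to p\in(0,1)$. The SNR may depend on $m$. Define

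$$
\alpha^*(p)=\begin{cases}\frac12+\sqrt{p(1-p)},&p\le\frac12,\\ 1,&p>\frac12.\end{cases}
$$

The positive constants $c,C,\rho_0$ never depend on $m$ or $\rho$. "With high probability" (w.h.p.) means with probability tending to one.

Put $\epsilon=\|\nu\|/n$ and $g=H^T\nu/\|\nu\|$. Let $H_\perp=Q^TH$, where the columns of $Q$ form an orthonormal basis of $\nu^\perp$. Then $\nu,g,H_\perp$ are independent, $g$ and $H_\perp$ are standard Gaussian, and

$$
f(x^0+d)-f(x^0)=\|Hd\|^2-2n\epsilon\,g^Td,\qquad \|Hd\|^2=(g^Td)^2+\|H_\perp d\|^2. \tag{3}
$$

We use without comment that w.h.p. $\|H\|^2\le Cn$, $\|g\|^2\le2m$ and $\epsilon^2=(1+o(1))/\rho$. We also use the Chernoff bound $(ze^{1-z})^{k/2}$ for either tail of $\chi_k^2$ beyond $zk$.

### B. Sphere decoding with a semidefinite bound

As in [1], a node $v$ at depth $k$ assigns symbols $v_i$ to the last $k$ coordinates. Let $B(v)$ be the minimum of

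$$
\|y\|^2-2y^THx+\operatorname{tr}(HXH^T)
$$

subject to

$$
X\succeq xx^T,\qquad \operatorname{tr}X\le l,\qquad (x_i,X_{ii})\in\operatorname{conv}\{(z,z^2):z\in\mathcal D\}, \tag{4}
$$

and $(x_i,X_{ii})=(v_i,v_i^2)$ on the assigned coordinates. Taking $X=xx^T$ shows that $B(v)\le f(x)$ for every admissible completion $x$ of $v$. At depth $m$, equality holds.

**Table II.** Semidefinite sphere decoder.

| Step | Operation |
|---|---|
| 1. Initialize | Start a list containing the root. |
| 2. Select | Remove a node $v$ with the least $B(v)$. |
| 3. Test | If $v$ has depth $m$, return it. |
| 4. Expand | Add the children of $v$ with at most $l$ nonzero symbols, and go to 2. |

Every point of $\mathcal X$ lies below a listed node, so each selected node has $B(v)\le f^*$. The decoder is therefore exact. Let $N$ be the number of nodes it expands. Each expansion solves at most three semidefinite programs.

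### C. General tree searches

For a nonempty set $\mathcal A\subseteq\mathcal X$, define two idealized bounds:

$$
B_{\rm re}(\mathcal A)=\min\{f(x):x\in\operatorname{conv}\mathcal A,\ \|x\|_0\le l\},
$$

$$
B_{\rm sd}(\mathcal A)=\min\{f(\mathbb E\xi)+\operatorname{tr}(H\Sigma H^T):\ \Sigma\succeq0,\ \Sigma_{ii}=\operatorname{Var}\xi_i\}.
$$

The second minimum is over $\Sigma$ and over all random vectors $\xi$ with values in $\mathcal A$.

Both bounds are at least the minimum of $f$ over any convex set containing $\mathcal A$. They thus dominate the usual partial metric and all box and $\ell_1$ relaxations. The first also dominates the real-valued $\ell_0$ relaxation of [1, Sec. V]. The second dominates (4), as one sees by taking $x=\mathbb E\xi$ and $X=\Sigma+xx^T$. It does not include further constraints on the off-diagonal entries of $X$.

Let $T_{\rm re}$ and $T_{\rm sd}$ be the least numbers of sets that cover $\mathcal X$ and whose respective bounds are all at least $f^*$. A search that prunes with a dominated bound produces such a cover, made of its discarded sets and its evaluated points. It therefore has at least $T_{\rm re}$, or $T_{\rm sd}$, leaves. This holds for any radius update, ordering, lattice reduction or branching rule. In particular, $T_{\rm sd}\le2N+1$.

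## III. Complexity of the Semidefinite Decoder

A competitor of $x^0$ must remove a nonzero symbol for each one it adds. Its error vector therefore lies in the cone $\{d:\|d_{S^c}\|\le\|d_S\|\}$. This cone is defined by one quadratic inequality, so a semidefinite program can exploit it without loss.

We use Gordon's inequality [15]. For a closed cone $\mathcal C$, let $w(\mathcal C)=\mathbb E\max g^Td$, with the maximum over unit vectors $d\in\mathcal C$. Then

$$
\mathbb P\Big(\min_{d\in\mathcal C,\,\|d\|=1}\|Hd\|\le\sqrt{n-1}-w(\mathcal C)-z\Big)\le e^{-z^2/2}. \tag{5}
$$

Write $P_S$ for the projection onto the coordinates in $S$.

*Lemma 1:* Let $\alpha>\alpha^*(p)$ and $0<\lambda<(1-\sqrt{\alpha^*/\alpha})^2$. For large $m$, with probability at least $1-e^{-cm}$, there is $\mu\ge0$ such that

$$
H^TH\succeq\lambda nI+\mu(P_S-P_{S^c}).
$$

*Proof:* For the cone above,

$$
w=\mathbb E\max\{z_1\|g_S\|+z_2\|g_{S^c}\|:\ z_1^2+z_2^2=1,\ 0\le z_2\le z_1\}.
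$$

Hence $w^2/m$ tends to $(\sqrt p+\sqrt{1-p})^2/2$ if $p\le\frac12$, and to $1$ otherwise. In both cases the limit is $\alpha^*$. By (5), with the stated probability, $\|Hd\|^2\ge\lambda n\|d\|^2$ whenever $d^T(P_S-P_{S^c})d\ge0$.

The S-lemma [16] says that if $d^TAd\ge0$ whenever $d^TDd\ge0$, and $D$ has a positive eigenvalue, then $A\succeq\mu D$ for some $\mu\ge0$. This gives the claim. ∎

*Theorem 1:* Let $\alpha$ and $\lambda$ be as in Lemma 1.

(a) If $\rho\ge\rho_0$, then w.h.p. $N\le m\exp(me^{-\lambda^2\rho/256})$. If $\rho\ge8\lambda^{-2}\log m$, then w.h.p. $N=m$.

(b) Suppose also that $n\ge m$. For each fixed $t\ge1$, all $\rho\ge\rho_0(t)$ and all large $m$,

$$
(\mathbb EN^t)^{1/t}\le1+m\exp\big(4me^{-\lambda^2\rho/(128t)}\big).
$$

In particular, $\mathbb EN^t=O(m^t)$ when $\rho\ge128t\lambda^{-2}\log m$.

*Proof:* Let $\mathcal G$ be the event that the conclusion of Lemma 1 holds and $\epsilon^2\le2/\rho$. Then $\mathbb P(\mathcal G^c)\le e^{-c_1m}$ for some $c_1>0$.

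Let $(x,X)$ be optimal at an expanded node, and put

$$
d=x-x^0,\qquad M=X-xx^T+dd^T\succeq0 .
$$

By (4), $d_i$ and $M_{ii}$ are the first two moments of $z-x_i^0$ for some distribution of $z$ on $\mathcal D$. Thus $|d_i|\le M_{ii}\le4$. Since $1-z^2\le(z-1)^2$ on $\mathcal D$, the trace constraint gives

$$
\sum_{i\notin S}M_{ii}=\sum_{i\notin S}X_{ii}\le\sum_{i\in S}(1-X_{ii})\le\sum_{i\in S}M_{ii}.
$$

On $\mathcal G$ it follows that $\operatorname{tr}(HMH^T)\ge\lambda n\operatorname{tr}M$. Since $B(v)\le f^*\le f(x^0)$,

$$
0\ge\operatorname{tr}(HMH^T)-2n\epsilon g^Td\ge n\sum_i(\lambda-2\epsilon|g_i|)M_{ii}. \tag{6}
$$

Using $M_{ii}\le4$, we obtain

$$
\operatorname{tr}M\le R:=\frac{16}{\lambda}\sum_i\Big(\sqrt{2/\rho}\,|g_i|-\frac\lambda4\Big)_+ .
$$

Each assigned symbol that differs from $x^0$ contributes at least $1$ to $\operatorname{tr}M$. Expanded nodes therefore have at most $R$ wrong symbols. For every $\theta>0$,

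$$
N\le m\sum_{j\le R}\binom mj2^j\le m\exp(\theta R+2me^{-\theta}). \tag{7}
$$

Let $\gamma=\lambda^2\rho/128$ and $z=\lambda\rho/8$. The Gaussian moment generating function gives

$$
\mathbb Ee^{\gamma R}\le\big(1+2e^{z^2/\rho-z\lambda/4}\big)^m\le\exp(2me^{-2\gamma}).
$$

Taking $\theta=\gamma/t$ in (7) yields

$$
\mathbb E[N^t\mathbf 1_{\mathcal G}]\le m^t\exp(4tme^{-\gamma/t}). \tag{8}
$$

(a) For $\rho_0\le\rho\le8\lambda^{-2}\log m$, apply Markov's inequality to (8) with $t=1$. For larger $\rho$, w.h.p. $2\epsilon\max_i|g_i|\le(1+o(1))\lambda$. Then (6), with a slightly larger admissible $\lambda$, forces $M=0$. Only the $m$ ancestors of $x^0$ are expanded.

(b) Choose $\zeta>0$ so small that at most $e^{c_1m/(2t)}$ nodes have at most $\zeta m$ wrong symbols. Let $\mathcal B$ be the event that some other node is expanded.

At an expanded node, $f(x)\le B(v)\le f(x^0)$, so $\|Hd\|\le2\|\nu\|$. For a fixed node with assigned set $F$ of size $k$, the squared distance from $H_Fd_F$ to the span of the other columns has law $\|d_F\|^2\chi^2_{n-m+k}$. This squared distance is at most $\|Hd\|^2$. There are fewer than $3^m$ nodes of depth below $m$, so

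$$
\mathbb P(\mathcal B)\le\mathbb P(\chi_n^2>n\sqrt\rho)+3^m\,\mathbb P\Big(\chi^2_{\lceil\zeta m\rceil}\le\frac{4n^2}{\zeta m\sqrt\rho}\Big)\le4^{-tm}
$$

for $\rho\ge\rho_0(t)$. Consequently $\mathbb E[N^t\mathbf 1_{\mathcal G^c}]\le e^{-c_1m/2}+(3/4)^{tm}\le1$. Add this to (8). ∎

*Remark 1:* The programs need not be solved exactly. Suppose each bound below depth $m$ is underestimated by at most $1$. The same proof then allows at most $2R$ wrong symbols, which changes only the constants.

A weaker estimate holds below the threshold. For $G\sim\mathcal N(0,1)$, let

$$
\delta(p)=\inf_{\theta\ge0}\big\{p\,\mathbb E(\theta-G)_+^2+(1-p)\,\mathbb E(|G|-\theta)_+^2\big\}. \tag{9}
$$

Taking $\theta=0$ gives $\delta\le1-p/2<\alpha^*$ for $p>\frac15$. Taking $\theta=1$ gives $\delta<2p+\frac12\le\alpha^*$ for $p\le\frac15$.

*Proposition 1:* If $\alpha>\delta(p)$ and $\rho\ge2$, then w.h.p. $N\le m\exp(Cm\rho^{-1}\log\rho)$. The same holds if $B(v)$ is replaced by the minimum of $f$ over the convex hull of the admissible completions of $v$.

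*Proof:* With either bound, the error $d$ at an expanded node lies in the cone $\{d:d_S\le0,\ \|d_{S^c}\|_1\le\|d_S\|_1\}$. On this cone,

$$
g^Td\le\sum_{i\in S}(\theta-g_i)_+|d_i|+\sum_{i\notin S}(|g_i|-\theta)_+|d_i| .
$$

Cauchy–Schwarz gives $w^2\le(\delta+o(1))m$, as in [17]. By (3) and (5), $c\|d\|^2\le2\epsilon\|g\|\|d\|$, so $\|d\|^2\le Cm/\rho$. Use (7) with $R=Cm/\rho$ and $\theta=\log\rho$. ∎

## IV. Lower Bounds for Arbitrary Branching

### A. Two lemmas

The first lemma shows that $x^0$ is nearly optimal.

*Lemma 2:* Fix $\zeta\in(0,\frac12]$. For every $\alpha,p$ and all $\rho\ge\rho_0(\zeta)$, w.h.p.

$$
\min_{x\in\mathcal D^m}f(x)\ge f(x^0)-nm\,e^{-(1-\zeta)\rho/8}.
$$

*Proof:* For fixed $d\ne0$, the ratio $\|Hd\|^2/\|d\|^2$ has law $\chi_n^2$. A union bound over $d\in\{0,\pm1,\pm2\}^m$ shows that w.h.p. all these vectors satisfy $\|Hd\|^2\ge cn\|d\|^2$. It also shows that, for a small $\eta=\eta(\zeta)>0$, they satisfy

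$$
\big|\|Hd\|^2-n\|d\|^2\big|\le\tfrac\zeta4n\|d\|^2\qquad\text{whenever }\|d\|_0\le\eta m. \tag{10}
$$

By the first estimate and (3), the error of a minimizer has $\|d\|^2\le Cm/\rho$, so (10) applies to it. The minimum is therefore at least $f(x^0)-nY$, where

$$
Y=4\sum_i(2\epsilon|g_i|-1+\zeta/4)_+ .
$$

Given $\epsilon^2=(1+o(1))/\rho$, both the mean and the variance of $Y$ are at most $me^{-(1-2\zeta/3)\rho/8}$. Use Chebyshev's inequality if $\rho\le\log m$, and Markov's inequality otherwise. ∎

The next lemma is deterministic in $H$ and $y$. Put $s_i=1-2x_i^0$. Given $\pi\in[0,\frac12)^m$, form $\xi$ by adding $s_i$ to $x_i^0$ with probability $\pi_i$, independently over $i$. This deletes symbols in $S$ and inserts symbols outside $S$. Let $d=\mathbb E\xi-x^0$.

*Lemma 3:* Suppose that, with probability at least $\frac12$, both $\xi\in\mathcal X$ and $2n\epsilon g^T(\xi-x^0)\ge\Lambda$. Let $V$ be any matrix with rows $V_1,\dots,V_m$, and put

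$$
E=\sum_i\Big(\|V_i\|-\sqrt{\pi_i(1-\pi_i)}\Big)^2 .
$$

Then

$$
f^*-f(x^0)+\Lambda\le\Big[\sqrt{\|Hd\|^2+\|HV\|_F^2}+\|H\|\big(\sqrt E+\sqrt{\log(2T_{\rm sd})}\big)\Big]^2. \tag{11}
$$

If $\pi$ vanishes outside $S$ and takes only the values $0$ and $q$, then also

$$
f^*-f(x^0)+\Lambda\le2\|H\|^2\Big(\|d\|^2+\frac{\log(2T_{\rm re})}{\log((1-q)/q)}\Big). \tag{12}
$$

*Proof:* In a cover by $T$ sets, some set $\mathcal A$ meets the assumed event in an event of probability at least $1/(2T)$. Condition on this intersection. Let $\bar\pi_i$ be the new flip probabilities and $\bar d$ the new mean error. Then $2n\epsilon g^T\bar d\ge\Lambda$. Relative entropy with respect to a product measure is superadditive, so

$$
\sum_iD(\bar\pi_i\|\pi_i)\le\log(2T). \tag{13}
$$

Write $\pi_i=\sin^2\theta_i$ and $\bar\pi_i=\sin^2\bar\theta_i$, with angles in $[0,\pi/2]$. Jensen's inequality gives $D(\bar\pi_i\|\pi_i)\ge-2\log\cos(\bar\theta_i-\theta_i)$. Hence

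$$
D(\bar\pi_i\|\pi_i)\ge\sin^2(\bar\theta_i-\theta_i)=(\bar\pi_i-\pi_i)^2+\Big(\sqrt{\bar\pi_i(1-\bar\pi_i)}-\sqrt{\pi_i(1-\pi_i)}\Big)^2 .
$$

Form $\bar V$ by rescaling each row of $V$ to length $\sqrt{\bar\pi_i(1-\bar\pi_i)}$, using any direction for a zero row. The matrices $[\bar d\ \ \bar V]$ and $[d\ \ V]$ are then within Frobenius distance $\sqrt E+\sqrt{\log(2T)}$. The choice $\Sigma=\bar V\bar V^T$ is admissible for $B_{\rm sd}(\mathcal A)$, so

$$
f^*\le f(x^0+\bar d)+\|H\bar V\|_F^2 .
$$

Now (3) and the triangle inequality give (11).

In the second case, $x^0+\bar d$ is supported in $S$ and is admissible for $B_{\rm re}(\mathcal A)$. Combine (13) with the inequality $D(z\|q)\ge(z-q)^2\log\frac{1-q}q$ of [18], valid for $q<\frac12$, to obtain (12). ∎

### B. Bounds valid at every aspect ratio

*Theorem 2:* For every $\alpha$ and $p$, the following hold w.h.p.

(a) If $\rho_0\le\rho=o(m)$, then $\log T_{\rm re}\ge cm\rho^{-1}\log\rho$.

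(b) If $\rho_0\le\rho\le8\log m$, then $\log T_{\rm sd}\ge me^{-(1-c)\rho/8}$.

*Proof:* (a) The set $I=\{i\in S:g_i\le-1\}$ has at least $cm$ elements. Put $\pi_i=q=q_0/\sqrt\rho$ on $I$ and $\pi_i=0$ elsewhere. We may take $\Lambda=cqnm/\sqrt\rho$. Lemma 2 and (12) give

$$
\frac{cqm}{\sqrt\rho}-me^{-\rho/16}\le C\Big(mq^2+\frac{\log(2T_{\rm re})}{\log(1/q)}\Big).
$$

Choose $q_0$ small and then $\rho_0$ large.

(b) We choose small constants $\omega,\zeta,q$ in that order, and then a large $\rho_0$. Let $k=\lceil me^{-(1-2\zeta)\rho/8}\rceil$, so that $k\ge m^{2\zeta}$. Since $(1-2\zeta)^2<1-3\zeta$, w.h.p. there is a set $I\subset S$ of size $k$ on which $-2\epsilon g_i\ge1-2\zeta$.

Put $\pi_i=q$ on $I$, $\pi_i=\omega^2qk/m$ on $S\setminus I$, and $\pi_i=0$ elsewhere. The coordinates in $I$ contribute at least $(1-3\zeta)nqk$ to $2n\epsilon g^T(\xi-x^0)$ with probability tending to one. The others contribute at most $C\epsilon nqk$ in expected absolute value. We may thus take $\Lambda=(1-4\zeta)nqk$. By Lemma 2, the left side of (11) is at least $(1-5\zeta)nqk$.

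Let $h_i$ denote the columns of $H$. For a fixed $I$, Gaussian concentration gives

$$
\sum_{i\in S\setminus I}|h_i^TH\mathbf 1_I|\ge\frac l2\|H\mathbf 1_I\|
$$

except with probability $e^{-cm}$. As $k/m$ is small, w.h.p. this holds for all $I\subset S$ of size $k$.

Let $V$ be a single column with $|V_i|=\sqrt{\pi_i(1-\pi_i)}$. Make it positive on $I$, and give it the sign of $-h_i^TH\mathbf 1_I$ on $S\setminus I$. Then $E=0$. Expanding the square and using (10), we get

$$
\|Hd\|^2+\|HV\|^2\le(1+\zeta-c\omega+C\omega^2+Cq)\,nqk,
$$

where $c,C$ depend only on $\alpha,p$. Choose $\omega$ small, then $0<8\zeta\le c\omega-C\omega^2$, and then $Cq\le\zeta$. The right side is at most $(1-6\zeta)nqk$. Now (11) gives $\log(2T_{\rm sd})\ge c'k$, which implies the claim. ∎

Part (b) shows that the logarithmic SNR in Theorem 1 is of the right order for semidefinite pruning.

### C. The other side of the threshold

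We treat two cases together.

* **Case A:** $\alpha<\alpha^*(p)$ and $\rho_0\le\rho=o(m)$.
* **Case B:** $n=m$ and $\rho_0\le\rho=o(\sqrt m)$, and either $p>\frac12$ or the sparsity constraint is dropped, so that $\mathcal X=\mathcal D^m$.

Let $\kappa_0$ be a small constant. Set $\kappa=\kappa_0$ in Case A and $\kappa=\kappa_0/\sqrt\rho$ in Case B. Put $r=\lceil\kappa m\rceil$.

Form $I$ by removing from $S$ the $r$ indices with the largest $g_i$, and let $J=S^c$. Given positive integers $a,b$, write $a_i=a$ on $I$, $a_i=b$ on $J$, and $a_i=0$ elsewhere. From here on, constants denoted $C$ do not depend on $\kappa_0$.

*Lemma 4:* Let $\beta=0$ in Case A and $\beta=C\kappa^2$ in Case B. There are positive integers $a,b$, with $ap>b(1-p)$ unless the constraint is dropped, such that the following holds for every sufficiently small $\kappa_0$.

A randomized polynomial-time procedure takes $\nu$, $g$ and an $m\times r$ matrix $W$ whose rows outside $I\cup J$ vanish. It returns a matrix $H_\perp$ and reports success or failure.

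1. On success, $\|H_\perp\|^2\le Cn$, and $\|H_\perp w\|^2\le\beta n\|w\|^2$ for all $w$ in the range of $W$.
2. Suppose that, given $(\nu,g)$, the rows of $W$ are independent with laws $\mathcal N(0,a_iI_r)$. Then the procedure succeeds w.h.p., and $H_\perp$ is standard Gaussian and independent of $(\nu,g)$.

*Proof:* See Appendix A. ∎

Set

$$
q=\frac{\kappa_0\kappa}{\sqrt\rho},\qquad \Delta=\frac{q\kappa}{\sqrt\rho}.
$$

Thus $\Delta=\kappa_0^3/\rho$ in Case A and $\Delta=\kappa_0^3/\rho^2$ in Case B. In both cases,

$$
q\le\kappa^2,\qquad mq^2\to\infty,\qquad q^2+\beta q\le C\kappa_0\Delta. \tag{14}
$$

The $r$ removed values of $g_i$ exceed $1$ w.h.p., and $r/\sqrt m\to\infty$. The sums of $g_i$ over $S$ and over $J$ have standard deviation at most $\sqrt m$. Hence w.h.p.

$$
\sum_ia_is_ig_i=a\sum_{S\setminus I}g_i-a\sum_Sg_i+b\sum_Jg_i\ge\frac{\kappa m}2. \tag{15}
$$

*Theorem 3:* With high probability, $\log T_{\rm sd}\ge cm/\rho$ in Case A, and $\log T_{\rm sd}\ge cm/\rho^2$ in Case B.

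*Proof:* Generate $H_\perp$ from a Gaussian $W$ by Lemma 4. This leaves the law of the instance unchanged. Apply Lemma 3 with

$$
\pi_i=a_iq,\qquad V=\sqrt{q/r}\,W .
$$

If the sparsity constraint is present, the number of deletions minus the number of insertions has mean at least $cqm$ and variance at most $Cqm$. So $\xi\in\mathcal X$ with probability tending to one.

By (15), $g^T(\xi-x^0)$ has mean at least $q\kappa m/2$. Its variance is at most $Cqm$, and $q\kappa^2m\to\infty$ by (14). It therefore exceeds $q\kappa m/4$ with probability tending to one, and we may take $\Lambda=\Delta nm/4$.

We now bound the right side of (11). First, $\|Hd\|^2\le Cnmq^2$. Next, $\|g^TV\|^2$ has conditional mean $O(qm)=o(nmq^2)$, and Lemma 4 gives $\|H_\perp V\|_F^2\le C\beta nmq$ w.h.p. Finally,

$$
E\le2\sum_i(\|V_i\|-\sqrt{\pi_i})^2+2\sum_i\pi_i^3 .
$$

Since $\|V_i\|^2$ has law $\pi_i\chi_r^2/r$, the first sum has mean $O(mq/r)=O(1)$. Hence $E\le Cmq^2$ w.h.p.

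Combining these estimates with Lemma 2 and (14) gives

$$
\frac{\Delta m}4-me^{-\rho/16}\le C\kappa_0\Delta m+C\log(2T_{\rm sd}).
$$

Choose $\kappa_0$ small and then $\rho_0$ large. ∎

## V. Arbitrary Exact Decoders

A decoder could escape Theorem 3 by using stronger relaxations, or by not searching a tree at all. We now give a conditional result that covers such decoders. Time is measured in a real-arithmetic model in which Gaussian sampling and spectral decomposition have polynomial cost.

The *planted sparse vector problem* $\mathrm{PV}(K,r,q)$ asks to distinguish two laws for $K$ vectors in $\mathbb R^r$.

* Under the null law, the vectors are independent and standard Gaussian.
* Under the planted law, a uniform unit vector $u$ is drawn first. Given $u$, the vectors are independent. Each is standard Gaussian on $u^\perp$ and has an independent component $(Z-q+qG)/\sqrt q$ along $u$. Here $Z\sim\mathrm{Bernoulli}(q)$ and $G\sim\mathcal N(0,1)$ are independent.

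The planted component has mean $0$ and variance $1$. This is a noisy, one-sided version of the problem studied in [19]. The *advantage* of a test is the difference between its acceptance probabilities under the two laws.

*Theorem 4:* In Case A or Case B, suppose an exact decoder halts within $\tau$ steps with probability at least $\frac12$ on the Gaussian model. Take $a,b,r,q$ from Section IV-C, and let $K=(a+b)m$. Then $\mathrm{PV}(K,r,q)$ has a test with advantage at least $\frac12-o(1)$ and running time $\tau+\mathrm{poly}(m)$.

*Proof:* Draw $\nu$ and $g$. Let row $i$ of $W$ be $s_i$ times the sum of $a_i$ input vectors, using different inputs for different rows. Obtain $H_\perp$ from Lemma 4, assemble $H$, and run the decoder on $(H,Hx^0+\nu)$ for $\tau$ steps. Answer "null" if the procedure succeeded and the decoder returned a point $\hat x$ with

$$
f(\hat x)>f(x^0)-\Delta nm/8 .
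$$

Under the null law, the instance follows the Gaussian model. By Lemmas 2 and 4, the test answers "null" with probability at least $\frac12-o(1)$.

Under the planted law, the vector $w=\sqrt q\,Wu$ has entries

$$
w_i=s_i(Z_i-a_iq+q\sqrt{a_i}\,G_i),\qquad Z_i\sim\mathrm{Binomial}(a_i,q).
$$

Put $d_i=s_i\min(Z_i,1)$. Given $(\nu,g)$, these entries are independent, and $d_i\ne0$ with probability $a_iq+O(q^2)$. Also $\mathbb P(Z_i\ge2)=O(q^2)$. As in the proof of Theorem 3, Chebyshev's inequality with (14) and (15) shows that w.h.p.

$$
x^0+d\in\mathcal X,\quad \|d-w\|^2\le Cmq^2,\quad \|w\|^2\le Cmq,\quad \frac{q\kappa m}4\le g^Td\le Cqm .
$$

If the procedure succeeded, then

$$
\|Hd\|^2\le(g^Td)^2+2\|H_\perp w\|^2+2\|H_\perp(d-w)\|^2\le Cnm(q^2+\beta q).
$$

For small $\kappa_0$, (3) and (14) now give $f^*\le f(x^0)-\Delta nm/8$. An exact decoder cannot return a point with a larger value. The test therefore answers "null" with probability $o(1)$. ∎

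*Hypothesis 1:* Fix $\eta>0$. If $K^{1-o(1)}\le r\le K$ and $K^{-1/2+\eta}\le q\le\frac12$, every polynomial-time test for $\mathrm{PV}(K,r,q)$ has advantage $o(1)$.

*Corollary 1:* Assume Hypothesis 1. No exact decoder halts in polynomial time with probability at least $\frac12$ in Case A with $\rho\le m^{1-\eta}$ for a fixed $\eta>0$, or in Case B with $\rho=m^{o(1)}$.

*Proof:* In Case A, $r=\Theta(m)$ and $q=\Theta(\rho^{-1/2})$. In Case B, $r=\Theta(m/\sqrt\rho)$ and $q=\Theta(1/\rho)$. Apply Theorem 4. ∎

Hypothesis 1 is unproved. The next result gives evidence for it of the kind used in [12]–[14], [19].

*Proposition 2:* Let $r\le K$, $q\le\frac12$ and $D=o(q^2r^3/K^2)$. For every polynomial of degree at most $D$ in the input, the difference between its planted and null means is at most $o(1)$ times its null standard deviation.

*Proof:* See Appendix B. ∎

In Case A, this covers all degrees $o(m/\rho)$. That scale agrees with Theorem 3 and, up to the factor $\log\rho$, with Proposition 1.

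## VI. Conclusion

For Gaussian channels with linear sparsity, the curve $\alpha^*(p)$ separates two regimes of tree search with semidefinite bounds. Above it, the complexity exponent decays exponentially in the SNR, and logarithmic SNR gives a tree of linear size. Below it, the exponent is at least of order $1/\rho$ for every branching rule. On square channels with $p<\frac12$ and sufficiently large logarithmic SNR, the sparsity constraint reduces the smallest such tree from superpolynomial to linear size. The real-valued relaxations of Section II-C cannot achieve this.

The results are asymptotic and their constants are large. For the proportions $\alpha=1$, $p=\frac14$ simulated in [1], Theorem 1 has $\lambda\approx10^{-3}$.

Several questions remain open: the best constant in front of $\log m$, the factor $\log\rho$ between Theorem 3 and Proposition 1, and the behavior on the curve for $p\le\frac12$. It would also be useful to derive Hypothesis 1 from a more established assumption.

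## Appendix

### A. Proof of Lemma 4

We use two results on random matrices.

*Wachter's law* [20]. Let $\theta_1,\theta_2>0$ with $\theta_1+\theta_2<\pi/2$. In a space of growing dimension, let $P$ be a projection of relative rank tending to $\sin^2\theta_1$. Let $\mathcal U$ be a uniformly random subspace of relative dimension tending to $\sin^2\theta_2$. The empirical law of the eigenvalues of the form $\|Pw\|^2$ on $\mathcal U$ converges in probability. Apart from a possible atom at $0$, the limit has density

$$
\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi\sin^2\theta_2\;t(1-t)}\quad\text{on }(t_-,t_+),\qquad t_\pm=\sin^2(\theta_1\pm\theta_2).
$$

*Szarek's bound* [21]. For $j\le m/2$, the $j$th smallest singular value of an $m\times m$ standard Gaussian matrix is at most $Cj/\sqrt m$, except with probability $Ce^{-cj^2}$.

The procedure draws an $(n-1)\times m$ standard Gaussian matrix. Let $H'$ consist of its $m'=m-r$ columns in $I\cup J$. We select a subspace $\mathcal W'$ on which $H'$ is small, and an orthogonal map $O$ that takes $\mathcal W=\operatorname{range}W$ onto $\mathcal W'$. The output is obtained by replacing $H'$ with $H'O$, which preserves the operator norm.

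The map $O$ is drawn uniformly among the suitable elements of a group $\mathsf G$. In Case A, $\mathsf G$ is the product of the orthogonal groups on $I$ and on $J$. In Case B, it is the orthogonal group on $I\cup J$. If $W$ has rank below $r$, or if $\mathcal W'$ cannot be constructed, we draw $O$ uniformly from $\mathsf G$ and report failure. We also report failure if an inequality in part 1 is violated.

*1) Case A.* Write $p=\sin^2\theta_1$. Then $1-\alpha^*=\sin^2\big((\pi/4-\theta_1)_+\big)$. Since $\alpha<\alpha^*$, we can choose $\theta_2>0$ with

$$
\sin^2\theta_2<1-\alpha,\qquad \frac\pi4<\theta_1+\theta_2<\frac\pi2 .
$$

Thus $t_+>\frac12$. Choose numbers $c_\pm$ and positive integers $a,b$ such that

$$
\max\{\tfrac12,t_-\}<c_-<\frac{ap}{ap+b(1-p)}<c_+<t_+ .
$$

In particular, $ap>b(1-p)$.

For small $\kappa_0$, we can draw a uniform subspace $\mathcal U\subseteq\ker H'$ of dimension $\lfloor m'\sin^2\theta_2\rfloor$. Unconditionally, it is a uniform subspace of $\mathbb R^{m'}$. The relative rank of $P_I$ tends to $(p-\kappa_0)/(1-\kappa_0)$. By Wachter's law, the limiting eigenvalue masses above $c_+$ and below $c_-$ stay bounded away from zero as $\kappa_0\to0$.

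Hence, for small $\kappa_0$, w.h.p. the form $\|P_Iw\|^2$ on $\mathcal U$ has orthonormal eigenvectors $u_1^\pm,\dots,u_r^\pm$, where the $u_j^+$ have eigenvalues above $c_+$ and the $u_j^-$ have eigenvalues below $c_-$.

Choose an orthonormal basis $w_1,\dots,w_r$ of $\mathcal W$ that diagonalizes the same form, with ordered eigenvalues $t_1,\dots,t_r$. For Gaussian $W$, the singular values of its two row blocks are w.h.p. within factors $1+O(\sqrt{\kappa_0})$ of $\sqrt{a|I|}$ and $\sqrt{b|J|}$. Hence every $t_j$ lies in $(c_-,c_+)$.

Let $w_j'$ be a unit combination of $u_j^+$ and $u_j^-$ with $\|P_Iw_j'\|^2=t_j$, and let $\mathcal W'$ be the span of these vectors. The systems $(w_j)$ and $(w_j')$ have the same Gram matrix $\operatorname{diag}(t_j)$ on $I$, and the same Gram matrix $\operatorname{diag}(1-t_j)$ on $J$. Some $O\in\mathsf G$ therefore maps one system to the other. A uniform choice is obtained by randomizing the diagonalizing basis and completing the bases at random in each block. Since $\mathcal W'\subseteq\ker H'$, part 1 holds with $\beta=0$.

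*2) Case B.* Take $a=b=1$. Let $\mathcal W'$ be the span of the right singular vectors of $H'$ for its $r$ smallest singular values.

View $H'$ as a submatrix of an $m\times m$ Gaussian matrix. By Szarek's bound, w.h.p. the latter has norm at most $Cr/\sqrt m$ on a subspace of dimension $2r$. The vectors of that subspace supported in $I\cup J$ form a space of dimension at least $r$. Hence $\|H'w\|^2\le C\kappa^2n\|w\|^2$ on $\mathcal W'$.

*3) The law of the output.* Condition on $\nu$, $g$, the initial Gaussian matrix and, in Case A, $\mathcal U$. For fixed $U\in\mathsf G$, replacing $W$ by $UW$ changes neither $\mathcal W'$ nor the possibility of constructing it. It replaces $O$, in law, by $OU^{-1}$.

In part 2, $UW$ has the same law as $W$. The conditional law of $O$ is thus right-invariant, so it is Haar measure. Therefore $O$ is independent of the initial matrix, and the output is standard Gaussian given $(\nu,g)$. ∎

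### B. Proof of Proposition 2

We follow the Hermite calculation of [19]. Let $\psi_j$ be the orthonormal Hermite polynomials. Let $c_j$ be the mean of $\psi_j$ at the planted component, and put $\varphi(t)=\sum_jc_j^2t^j$. Then $c_0=1$ and $c_1=c_2=0$.

For a standard Gaussian vector $w$ and unit vectors $u,u'$,

$$
\mathbb E\,\psi_j(u^Tw)\psi_k(u'^Tw)=\mathbf 1_{\{j=k\}}(u^Tu')^j .
$$

Expand the likelihood ratio in Hermite polynomials and apply Cauchy–Schwarz. The square of the ratio to be bounded is at most

$$
\sum_{k=1}^D\mathbb E(u^Tu')^k\,[t^k]\varphi(t)^K, \tag{16}
$$

where $u,u'$ are independent uniform unit vectors and $[t^k]$ extracts a coefficient. Their moments satisfy $0\le\mathbb E(u^Tu')^k\le(k/r)^{k/2}$.

The planted component equals $\sqrt{1-q}\,Z_0+\sqrt q\,G$, with $Z_0=(Z-q)/\sqrt{q(1-q)}$. Hence $c_j=(1-q)^{j/2}\,\mathbb E\psi_j(Z_0)$. The formula $\psi_j(z)=\mathbb E(z+iG)^j/\sqrt{j!}$ gives $|\psi_j(z)|\le e^{j/2}(1+|z|)^j$. It follows that $c_j^2\le4\cdot11^jq^{2-j}$ for $j\ge3$, and so

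$$
\varphi(t)\le\exp(Ct^3/q)\qquad\text{for }0\le t\le q/22 .
$$

Let $\eta=DK^2/(q^2r^3)$, which tends to zero. For the $k$th term of (16), take $t=\eta^{-1/6}\sqrt{k/r}$. Then $t\le\eta^{1/3}q$ and $Kt^3/q\le k$. The coefficients of $\varphi$ are nonnegative, so this term is at most

$$
(k/r)^{k/2}\,t^{-k}\varphi(t)^K\le(e^C\eta^{1/6})^k .
$$

The sum over $k\ge1$ tends to zero. ∎

## References

[1] S. Barik and H. Vikalo, "Sparsity-aware sphere decoding: Algorithms and complexity analysis," arXiv:1402.1519, 2014.

[2] B. Hassibi and H. Vikalo, "On the sphere-decoding algorithm I. Expected complexity," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[3] J. Jaldén and B. Ottersten, "On the complexity of sphere decoding in digital communications," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[4] M. Stojnic, H. Vikalo and B. Hassibi, "Speeding up the sphere decoder with $H^\infty$ and SDP inspired lower bounds," *IEEE Trans. Signal Process.*, vol. 56, 2008.

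[5] J. Jaldén, C. Martin and B. Ottersten, "Semidefinite programming for detection in linear systems: Optimality conditions and space-time decoding," in *Proc. ICASSP*, 2003.

[6] A. Del Pia and D. Zhou, "An SDP relaxation for the sparse integer least squares problem," arXiv:2203.02607, 2022.

[7] D. Papailiopoulos, "Polynomial-time MIMO detection at the maximum-likelihood threshold," arXiv:2609.19405, 2026.

[8] D. Dadush and S. Tiwari, "On the complexity of branching proofs," arXiv:2006.04124, 2020.

[9] S. S. Dey, Y. Dubey and M. Molinaro, "Lower bounds on the size of general branch-and-bound trees," arXiv:2103.09807, 2021.

[10] M. Gläser and M. E. Pfetsch, "Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation," arXiv:2308.04320, 2023.

[11] V. Kaibel and S. Weltge, "Lower bounds on the sizes of integer programs without additional variables," *Math. Program.*, vol. 154, 2015.

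[12] A. S. Bandeira, D. Kunisky and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," in *Proc. ITCS*, 2020.

[13] A. S. Bandeira, D. Kunisky and A. S. Wein, "Average-case integrality gap for non-negative principal component analysis," in *Proc. MSML*, 2021.

[14] Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[15] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

[16] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Rev.*, vol. 49, 2007.

[17] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[18] E. Ordentlich and M. J. Weinberger, "A distribution dependent refinement of Pinsker's inequality," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

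[19] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081, 2021.

[20] K. W. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Ann. Statist.*, vol. 8, 1980.

[21] S. J. Szarek, "Condition numbers of random matrices," *J. Complexity*, vol. 7, 1991.
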